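# A SHORT PROOF OF THE REFINED EULER–LAGRANGE CONDITIONS FOR NONCONVEX DIFFERENTIAL INCLUSIONS WITH FREE TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the free-time Bolza problem for an autonomous, bounded, Lipschitz continuous differential inclusion with closed and possibly nonconvex values. The cost and constraint functions are locally Lipschitz, the endpoint set is locally closed, and the optimal final time is positive. We give a short self-contained proof of Mordukhovich's necessary conditions for this problem: the refined Euler–Lagrange inclusion and the transversality condition with the averaged pseudo-Hamiltonian. Ekeland's principle is applied to a single penalty function, and the adjoint arc is read off from the resulting residual. No discretization, exact penalization, or auxiliary theorem on Bolza problems is needed. The proof also gives the Weierstrass condition, and it uses neither relaxation stability nor Riemann integrability of the optimal velocity.

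## 1. Introduction

This paper deals with the problem $(P)$ of minimizing

$$J[x,T]:=\varphi_0(x(0),x(T),T)+\int_0^T f(x(t),\dot x(t))\,dt \tag{1.1}$$

over final times $T$ and trajectories of the bounded Lipschitzian differential inclusion

$$\dot x(t)\in F(x(t))\quad\text{a.e. } t\in[0,T], \tag{1.2}$$

subject to inequality, equality, and geometric constraints on $(x(0),x(T),T)$. No convexity is assumed.

For locally Lipschitz cost and constraint functions, Mordukhovich [14, Theorem 6.1] showed that an optimal solution $\bar x(\cdot)$ satisfies the *refined Euler–Lagrange inclusion*

$$\dot p(t)\in\operatorname{co}\{u\mid (u,p(t))\in\lambda_0\partial f(\bar x(t),\dot{\bar x}(t))+N((\bar x(t),\dot{\bar x}(t));\operatorname{gph}F)\}$$

together with a transversality condition involving the mean value of $\langle p,\dot{\bar x}\rangle-\lambda_0f(\bar x,\dot{\bar x})$. He assumed in addition that $(P)$ is stable under relaxation and that $\dot{\bar x}(\cdot)$ is Riemann integrable. His proof extends the discrete approximations of [15]. It requires a strong convergence theorem, a nonsmooth multiplier rule, and the coderivative criterion for Lipschitz continuity. See [2] for a recent use of this method in free-time problems.

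Later work removed these extra assumptions and added the Weierstrass condition; see Ioffe and Rockafellar [11], Ioffe [7], and Vinter and Zheng [18]. The shortest proofs known to us are those of Vinter and Zheng [18] (also [17, Chapters 7 and 8]), Clarke [5], and Ioffe [8, 9]. They have two tiers.

1) Necessary conditions are proved for an unconstrained Bolza problem with a finite nonsmooth Lagrangian. This theorem needs its own approximation argument and passage to the limit.

2) The inclusion is reduced to one such problem, or to a sequence of them, by Ekeland's principle and exact penalization. This typically rests on a Filippov-type estimate of the distance to the set of trajectories. The conditions from the first tier are then translated into conditions on $F$, and a second limit is taken.

Free time is handled afterwards by transforming the problem to a fixed interval. These works allow more general data than we do, but the two tiers remain when their arguments are specialized to $(P)$.

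Our aim is to prove the theorem of [14] without either tier. We let $(y(t),v(t))$ be an arbitrary measurable curve in the graph of $F$ and obtain an arc $x(\cdot)$ by integrating $v$. We then place all the remaining requirements, including $y=x$, into one Hilbert space distance. At an Ekeland point of this distance, the normalized residual is a multiplier whose component $x-y$ is the derivative of the adjoint arc. A needle variation gives one pointwise inequality, (4.7) below, which yields both the Euler–Lagrange and the Weierstrass conditions.

The danger in this scheme is that unit vectors in $L^2$ may converge weakly to zero. Substituting $y=x(t)$ into the same pointwise inequality rules this out. That substitution is what makes exact penalization unnecessary.

The ingredients have a history. Separating $y$ from $x$ is Clarke's decoupling idea [4], which is used in the first tier of [5, 18]. Quadratic penalization of the dynamics goes back to Balakrishnan [1]. Penalizing by a distance after lowering the optimal value comes from Mordukhovich's metric approximations [13] and from Clarke's use [3] of Ekeland's principle [6]. For such penalties in the maximum principle, and for the risk of vanishing multipliers in infinite dimensions, see [12]. Ioffe's optimality alternative [8], [10, Proposition 2.3] is a related device. What we contribute is the combination of these ideas into a one-step proof. The necessary conditions themselves, including their strengthened form, are not claimed as new.

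The paper is arranged as follows. Section 2 states the hypotheses and decouples the problem. Section 3 proves two standard facts about limits. Section 4 derives approximate optimality conditions, and Section 5 passes to the limit to obtain the main theorem. Section 6 treats local minimizers and the constancy of the Hamiltonian. Apart from Ekeland's principle and the definitions of generalized derivatives with their immediate properties, we use only classical real analysis.

Throughout, $|\cdot|$ is the Euclidean norm, $B$ is the closed unit ball, "co" is the convex hull, and $s^+:=\max\{s,0\}$.

## 2. Problem Formulation and Decoupling

Problem $(P)$ is to minimize (1.1) over $T$ and $x(\cdot)\in W^{1,\infty}([0,T];\mathbf R^n)$ satisfying (1.2) and

$$\varphi_i(e)\le0\ \ (i=1,\dots,q),\qquad \varphi_i(e)=0\ \ (i=q+1,\dots,q+r),\qquad e\in\Omega, \tag{2.1}$$

where $e=(x(0),x(T),T)$. Fix an optimal solution $\bar x(t)$, $0\le t\le\bar T$. We take $\bar T>0$, as is implicit in [14], where the conclusion involves $1/\bar T$. Put

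$$I:=[0,\bar T],\qquad \bar e:=(\bar x(0),\bar x(\bar T),\bar T),\qquad \bar z(t):=(\bar x(t),\dot{\bar x}(t)),\qquad \bar J:=J[\bar x,\bar T].$$

Our hypotheses are as follows.

**(H1)** There are an open set $U\supset\bar x(I)$ and constants $m_F,l_F$ such that, for all $x,x'\in U$, the set $F(x)$ is closed, $F(x)\subset m_FB$, and $F(x)\subset F(x')+l_F|x-x'|B$.

**(H2)** The function $f$ is Lipschitz continuous around each $(x,v)$ with $x\in U$ and $v\in F(x)$.

**(H3)** The functions $\varphi_0,\dots,\varphi_{q+r}$ are Lipschitz continuous around $\bar e$, and $\Omega$ is closed around $\bar e$.

Choose a closed ball $D$ centered at $\bar e$ so small that $T>0$ on $D$, all $\varphi_i$ are Lipschitz on $D$, and $E:=\Omega\cap D$ is compact. Choose a compact set $V\subset U$ whose interior contains $\bar x(I)$, and let

$$G:=\{(y,v)\mid y\in V,\ v\in F(y)\}.$$

By (H1), the set $G$ is compact. Hence, by (H2), $f$ is Lipschitz on $G$ with some constant $l_f$.

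Let $W$ be the set of pairs $w=(e,z)$, where $e=(a,b,T)\in E$ and $z=(y,v):I\to G$ is measurable. Functions equal almost everywhere are identified. The space $W$ is complete in the metric

$$d(w,w'):=|e-e'|+\int_I|z(t)-z'(t)|\,dt,$$

and it contains $\bar w:=(\bar e,\bar z)$. For $w\in W$ define

$$x_w(t):=a+\frac T{\bar T}\int_0^tv(s)\,ds,\qquad c_0(w):=\varphi_0(e)+\frac T{\bar T}\int_If(z(t))\,dt, \tag{2.2}$$

and set $c_i(w):=\varphi_i(e)$ for $i=1,\dots,q+r$. With $c=(c_0,\dots,c_{q+r})$, the mapping

$$\Psi(w):=\big(c(w),\ b-x_w(\bar T),\ x_w-y\big)$$

takes $W$ into the Hilbert space $Y:=\mathbf R^{1+q+r}\times\mathbf R^n\times L^2(I;\mathbf R^n)$. It is continuous, since $L^1$-convergence of $G$-valued functions implies $L^2$-convergence. For $k=1,2,\dots$, consider the closed convex set

$$C_k:=\{(c,0,0)\in Y\mid c_0\le\bar J-k^{-2},\ \ c_i\le0\text{ for }1\le i\le q,\ \ c_i=0\text{ for }i>q\}.$$

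**2.1. LEMMA.** *One has $\operatorname{dist}(\Psi(\bar w),C_k)=k^{-2}$, and $\Psi(w)\notin C_k$ for every $w\in W$.*

*Proof.* The first assertion follows from the feasibility of $\bar x(\cdot)$. If $\Psi(w)\in C_k$, then $y=x_w$ a.e. and $b=x_w(\bar T)$. So $\tau\mapsto x_w(\tau\bar T/T)$, $0\le\tau\le T$, satisfies (1.2) and (2.1). Its cost is $c_0(w)<\bar J$, contrary to optimality. $\square$

## 3. Generalized Differentiation

We use the same normal cone and subdifferential as [14]; see also [16]. A vector $\zeta$ is a *proximal normal* to a closed set $S\subset\mathbf R^m$ at $z\in S$ if $z$ is a nearest point of $S$ to $z+\tau\zeta$ for some $\tau>0$. Equivalently, $\langle\zeta,z'-z\rangle\le M|z'-z|^2$ for some $M$ and all $z'\in S$ near $z$.

The *normal cone* $N(\bar z;S)$ consists of all limits of proximal normals at points of $S$ tending to $\bar z$. It depends only on the part of $S$ near $\bar z$. For $g$ Lipschitz around $\bar z$, the *subdifferential* is

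$$\partial g(\bar z):=\{\zeta\mid(\zeta,-1)\in N((\bar z,g(\bar z));\operatorname{epi}g)\}.$$

This set is nonempty, and $\partial(\lambda g)(\bar z)=\lambda\partial g(\bar z)$ for all $\lambda\ge0$.

Let $Q$ be a quadratic polynomial. The definitions give two facts.

(a) If $s$ is a local minimizer of $Q$ on $S$, then $-\nabla Q(s)$ is a proximal normal to $S$ at $s$.

(b) If $u$ is a local minimizer of $g+Q$, then $(-\nabla Q(u),-1)$ is a proximal normal to $\operatorname{epi}g$ at $(u,g(u))$. Moreover, $|\nabla Q(u)|$ does not exceed the Lipschitz constant of $g$.

The two lemmas below are well known, the first being a form of the sum rule. We include their proofs for completeness.

**3.1. LEMMA.** *Let $S\subset\mathbf R^m$ be closed, let $g$ be Lipschitz around $\bar z$, and let $\xi\in\mathbf R^m$. Suppose that $S\ni z_k\to\bar z$, that $0<\varepsilon_k\to0$, and that $z_k$ is a local minimizer on $S$ of*

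$$g(z)-\langle\xi,z\rangle+\varepsilon_k|z-z_k|.$$

*Then $\xi\in\partial g(\bar z)+N(\bar z;S)$.*

*Proof.* Fix a large $k$. Take a closed ball $B_k$ with center $z_k$ and radius $\delta_k\le1/k$ such that $z_k$ is a minimizer on $S\cap B_k$. For $j=1,2,\dots$, let $(u_j,s_j)$ minimize

$$g(u)-\langle\xi,s\rangle+\frac{2\varepsilon_k}{\delta_k}|s-z_k|^2+j|u-s|^2\quad\text{on }B_k\times(S\cap B_k).$$

Comparison with $(z_k,z_k)$ shows that $u_j-s_j\to0$ and that each cluster point $s$ of $\{s_j\}$ satisfies

$$\frac{2\varepsilon_k}{\delta_k}|s-z_k|^2\le g(z_k)-g(s)+\langle\xi,s-z_k\rangle\le\varepsilon_k|s-z_k|.$$

Thus $|s-z_k|\le\delta_k/2$, and we can fix $j$ with $u_j,s_j\in\operatorname{int}B_k$.

Put $\zeta_k:=2j(s_j-u_j)$. By (b), the vectors $\zeta_k$ are bounded and $(\zeta_k,-1)$ is a proximal normal to $\operatorname{epi}g$ at $(u_j,g(u_j))$. By (a), $\xi-\zeta_k$ lies within $4\varepsilon_k$ of a proximal normal to $S$ at $s_j$. Therefore any cluster point $\zeta$ of $\{\zeta_k\}$ satisfies $\zeta\in\partial g(\bar z)$ and $\xi-\zeta\in N(\bar z;S)$. $\square$

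**3.2. LEMMA.** *Let $u_k:I\to\mathbf R^n$ be uniformly bounded and converge to $u$ weakly in $L^2$. Let $A(t)$ be the set of cluster points of $\{u_k(t)\}$. Then $u(t)\in\operatorname{co}A(t)$ a.e.*

*Proof.* Fix $\eta\in\mathbf R^n$. Weak convergence and Fatou's lemma, applied on arbitrary measurable subsets of $I$, give

$$\langle\eta,u(t)\rangle\le\limsup_{k\to\infty}\langle\eta,u_k(t)\rangle=\max_{u'\in A(t)}\langle\eta,u'\rangle\quad\text{a.e.}$$

Outside one null set this holds for all rational $\eta$, and hence for all $\eta$. Since $\operatorname{co}A(t)$ is compact, the separation theorem finishes the proof. $\square$

## 4. Approximate Optimality Conditions

We use Ekeland's principle [6] in the following form. *If $\Phi\ge0$ is continuous on a complete metric space and $\Phi(\bar w)\le\varepsilon^2$ with $\varepsilon>0$, then there is a point $w'$ with $d(w',\bar w)\le\varepsilon$ that minimizes $\Phi+\varepsilon d(\cdot,w')$.*

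Apply it to $\Phi=\operatorname{dist}(\Psi(\cdot),C_k)$ with $\varepsilon=1/k$. By Lemma 2.1, we obtain $w_k=(e_k,z_k)$, with $e_k=(a_k,b_k,T_k)$ and $z_k=(y_k,v_k)$, such that $d(w_k,\bar w)\le1/k$ and

$$0<\rho_k:=\operatorname{dist}(\Psi(w_k),C_k)\le\operatorname{dist}(\Psi(w),C_k)+\tfrac1kd(w,w_k)\qquad\forall w\in W. \tag{4.1}$$

Write $x_k:=x_{w_k}$ and $\theta_k:=T_k/\bar T$. Then $\theta_k\to1$, and $x_k\to\bar x$ uniformly on $I$.

Let $\pi_k$ be the projection of $\Psi(w_k)$ onto $C_k$. We denote the components of the unit vector $\Lambda_k:=(\Psi(w_k)-\pi_k)/\rho_k$ by

$$\Lambda_k=(\lambda_k,\ p_k(\bar T),\ \dot p_k).$$

This *defines* the numbers $\lambda_{0k},\dots,\lambda_{q+r,k}$ and a Lipschitz arc $p_k:I\to\mathbf R^n$. The form of $C_k$ gives

$$\lambda_{0k}\ge0,\qquad\lambda_{ik}=\frac{\varphi_i(e_k)^+}{\rho_k}\ \ (i=1,\dots,q),\qquad\dot p_k=\frac{x_k-y_k}{\rho_k}, \tag{4.2}$$

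$$|\lambda_k|^2+|p_k(\bar T)|^2+\int_I|\dot p_k(t)|^2dt=1. \tag{4.3}$$

Given $w\in W$, put $\Delta:=\Psi(w)-\Psi(w_k)$. Since $\sqrt{\rho^2+s}\le\rho+s/(2\rho)$, we have

$$\operatorname{dist}(\Psi(w),C_k)\le\|\Psi(w)-\pi_k\|=\|\rho_k\Lambda_k+\Delta\|\le\rho_k+\langle\Lambda_k,\Delta\rangle+\frac{\|\Delta\|^2}{2\rho_k}.$$

So (4.1) shows that the Lagrangian $L_k(w):=\langle\Lambda_k,\Psi(w)\rangle$ satisfies

$$L_k(w_k)\le L_k(w)+\frac{\|\Psi(w)-\Psi(w_k)\|^2}{2\rho_k}+\frac1kd(w,w_k)\qquad\forall w\in W. \tag{4.4}$$

For $z=(y,v)\in G$, let $H_k(t,z):=\langle p_k(t),v\rangle-\lambda_{0k}f(z)$. Integrating $\langle\dot p_k,x_w\rangle$ by parts, we find

$$L_k(w)=\sum_{i=0}^{q+r}\lambda_{ik}\varphi_i(e)-\langle p_k(0),a\rangle+\langle p_k(\bar T),b\rangle-\int_I\Big[\frac T{\bar T}H_k(t,z(t))+\langle\dot p_k(t),y(t)\rangle\Big]dt. \tag{4.5}$$

It remains to vary $e$ and $z$ separately in (4.4).

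**4.1. PROPOSITION.** *Under (H1)–(H3), the following assertions hold for all large $k$.*

(i) *The point $e_k$ is a local minimizer on $E$ of*

$$\sum_{i=0}^{q+r}\lambda_{ik}\varphi_i(e)-\langle\xi_k,e\rangle+\frac2k|e-e_k|,\qquad \xi_k:=\Big(p_k(0),\,-p_k(\bar T),\,\frac1{\bar T}\int_IH_k(t,z_k(t))\,dt\Big). \tag{4.6}$$

(ii) *For a.e. $t\in I$ and all $z=(y,v)\in G$,*

$$\theta_k\big[H_k(t,z)-H_k(t,z_k(t))\big]+\langle\dot p_k(t),y-y_k(t)\rangle\le\frac{|y-y_k(t)|^2}{2\rho_k}+\frac1k|z-z_k(t)|. \tag{4.7}$$

(iii) *For a.e. $t\in I$,*

$$|\dot p_k(t)|\le2(1+l_F)\Big[\theta_k\big(|p_k(t)|+l_f\lambda_{0k}\big)+\frac1k\Big]. \tag{4.8}$$

*Proof.* (i) Take $w=(e,z_k)$ in (4.4). The mapping $\Psi(\cdot,z_k)$ is Lipschitz on $E$. Hence, for fixed $k$, the quadratic term is at most $|e-e_k|/k$ when $e$ is near $e_k$. Now use (4.5).

(ii) Let $t\in(0,\bar T)$ be a Lebesgue point of $z_k$, and fix $z=(y,v)\in G$. Obtain $w^h$ from $w_k$ by replacing $z_k$ with the constant $z$ on $[t,t+h]$. This changes $c(w)$ by $O(h)$, changes $x_w$ by $O(h)$ uniformly on $I$, and changes $y_k$ by a bounded function supported in $[t,t+h]$. Consequently,

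$$\|\Psi(w^h)-\Psi(w_k)\|^2=\int_t^{t+h}|y-y_k(s)|^2ds+O(h^2).$$

By (4.4) and (4.5), the integral over $[t,t+h]$ of the left side of (4.7) minus its right side is at most $O(h^2)$. In view of the formula for $\dot p_k$ in (4.2), the integrand is a continuous function of $(s,z_k(s))$ on the compact set $I\times G$. Dividing by $h$ and letting $h\downarrow0$ gives (4.7).

(iii) For large $k$ we have $x_k(I)\subset V$. So in (4.7) we may take $y=x_k(t)$, which means $y-y_k(t)=\rho_k\dot p_k(t)$. By (H1), we may choose $v\in F(y)$ so that

$$|z-z_k(t)|\le(1+l_F)\rho_k|\dot p_k(t)|.$$

The function $H_k(t,\cdot)$ is Lipschitz on $G$ with constant $|p_k(t)|+l_f\lambda_{0k}$. Thus (4.7) gives

$$\rho_k|\dot p_k(t)|^2-\frac{\rho_k}2|\dot p_k(t)|^2\le\Big[\theta_k\big(|p_k(t)|+l_f\lambda_{0k}\big)+\frac1k\Big](1+l_F)\rho_k|\dot p_k(t)|,$$

and (4.8) follows. $\square$

## 5. Necessary Conditions for Differential Inclusions

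We now let $k\to\infty$.

**5.1. THEOREM.** *Let $\bar x(t)$, $0\le t\le\bar T$, with $\bar T>0$, be an optimal solution to $(P)$, and assume (H1)–(H3). Then there are numbers $\lambda_0,\dots,\lambda_{q+r}$ and a Lipschitz arc $p:[0,\bar T]\to\mathbf R^n$, not all zero, such that*

$$\lambda_i\ge0\ \ (i=0,\dots,q),\qquad\lambda_i\varphi_i(\bar e)=0\ \ (i=1,\dots,q); \tag{5.1}$$

$$\dot p(t)\in\operatorname{co}\{u\mid(u,p(t))\in\lambda_0\partial f(\bar x(t),\dot{\bar x}(t))+N((\bar x(t),\dot{\bar x}(t));\operatorname{gph}F)\}\quad\text{a.e.}; \tag{5.2}$$

$$(p(0),-p(\bar T),\bar H)\in\partial\Big(\sum_{i=0}^{q+r}\lambda_i\varphi_i\Big)(\bar e)+N(\bar e;\Omega), \tag{5.3}$$

*where*

$$\bar H:=\frac1{\bar T}\int_0^{\bar T}H(t)\,dt,\qquad H(t):=\langle p(t),\dot{\bar x}(t)\rangle-\lambda_0f(\bar x(t),\dot{\bar x}(t)).$$

*The same multipliers satisfy the Weierstrass condition*

$$H(t)=\max\{\langle p(t),v\rangle-\lambda_0f(\bar x(t),v)\mid v\in F(\bar x(t))\}\quad\text{a.e.} \tag{5.4}$$

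*Proof.* By (4.3), we have $|\lambda_k|\le1$ and $|p_k(t)|\le1+\sqrt{\bar T}$. By (4.8), the derivatives $\dot p_k$ are then uniformly bounded. Passing to a subsequence, we may assume that

$$\lambda_k\to\lambda,\qquad p_k\to p\text{ uniformly},\qquad\dot p_k\to\dot p\text{ weakly in }L^2,\qquad z_k\to\bar z\text{ a.e.},$$

where $p$ is Lipschitz.

If $\lambda=0$ and $p\equiv0$, then (4.8) gives $\dot p_k\to0$ in $L^\infty$, which contradicts (4.3). So the multipliers are not all zero. Conditions (5.1) follow from (4.2) and $e_k\to\bar e$.

To prove (5.3), note that $\xi_k\to\xi:=(p(0),-p(\bar T),\bar H)$. Put $g:=\sum_i\lambda_i\varphi_i$. The function $\sum_i\lambda_{ik}\varphi_i-\langle\xi_k,\cdot\rangle$ differs from $g-\langle\xi,\cdot\rangle$ by a function whose Lipschitz constant on $E$ tends to zero. By Proposition 4.1(i), Lemma 3.1 therefore applies with $S=E$. Since $E$ coincides with $\Omega$ near $\bar e$, this gives (5.3).

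Next fix $t$ such that $z_k(t)\to\bar z(t)$ and (4.7), (4.8) hold for all large $k$. Almost every $t\in I$ has these properties. Let $u$ be a cluster point of $\{\dot p_k(t)\}$. Along a subsequence on which $\dot p_k(t)\to u$, the two functions

$$z\mapsto-\theta_kH_k(t,z)-\langle\dot p_k(t),y\rangle\qquad\text{and}\qquad z\mapsto\lambda_0f(z)-\langle(u,p(t)),z\rangle$$

differ by a function whose Lipschitz constant on $G$ tends to zero. Also, for each $k$, the quadratic term in (4.7) is at most $|z-z_k(t)|/k$ when $z$ is near $z_k(t)$. Hence Lemma 3.1 applies with $S=G$, $g=\lambda_0f$, and $\xi=(u,p(t))$. Since $G$ coincides with $\operatorname{gph}F$ near $\bar z(t)$, we get

$$(u,p(t))\in\lambda_0\partial f(\bar z(t))+N(\bar z(t);\operatorname{gph}F).$$

By Lemma 3.2, for a.e. $t$ the vector $\dot p(t)$ is a convex combination of such cluster points $u$. This proves (5.2).

Finally, for the same $t$ and any $v\in F(\bar x(t))$, use (H1) to choose $v_k'\in F(y_k(t))$ with $v_k'\to v$. Taking $z=(y_k(t),v_k')$ in (4.7) and letting $k\to\infty$ gives (5.4). $\square$

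**5.2. Remark.** Conditions (5.1)–(5.3), with nontrivial multipliers, are exactly the conclusions of [14, Theorem 6.1]. Hypotheses (H1)–(H3) are among the assumptions made there. Thus Theorem 5.1 contains that result in full, without relaxation stability or Riemann integrability of $\dot{\bar x}(\cdot)$.

## 6. Concluding Remarks

**6.1. Remark.** Optimality was used only to ensure that $\rho_k>0$, and $d(w_k,\bar w)\le1/k$. Hence Theorem 5.1 remains true if, for some $\delta>0$, the arc $\bar x(\cdot)$ is optimal merely among the feasible solutions with

$$|(x(0),x(T),T)-\bar e|+\int_0^{\bar T}|\dot x(tT/\bar T)-\dot{\bar x}(t)|\,dt<\delta.$$

It suffices to take $k>1/\delta$.

**6.2. Remark.** Under the assumptions of Theorem 5.1, the multipliers can be chosen so that also $H(t)=\bar H$ a.e. This constancy property is known from [18], where it comes from the classical device of varying the speed of time. The same device fits our proof as follows.

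Add to $w$ a measurable function $\alpha:I\to[1/2,2]$, with the $L^1$-distance and $\bar\alpha\equiv1$. In (2.2), replace the factor $T/\bar T$ by $\alpha(\cdot)$ under the integral signs. Add to $\Psi$ the component $\int_I\alpha\,dt-T$, which is required to vanish in $C_k$. Lemma 2.1 still holds, by the bi-Lipschitz change of time $\tau=\int_0^t\alpha\,ds$.

Let $\sigma_k$ be the new component of $\Lambda_k$. Then (4.3) gains the term $\sigma_k^2$, and (4.5) becomes

$$L_k(w)=\sum_{i=0}^{q+r}\lambda_{ik}\varphi_i(e)-\langle(p_k(0),-p_k(\bar T),\sigma_k),e\rangle-\int_I\big[\alpha(t)\big(H_k(t,z(t))-\sigma_k\big)+\langle\dot p_k(t),y(t)\rangle\big]dt.$$

Working at Lebesgue points of $(z_k,\alpha_k)$, we obtain Proposition 4.1 with $\alpha_k(t)$ in place of $\theta_k$ and with $\sigma_k$ as the last component of $\xi_k$. A needle variation of $\alpha_k$ alone changes $\Psi$ by $O(h)$. It therefore gives, for a.e. $t$,

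$$(\beta-\alpha_k(t))\big(H_k(t,z_k(t))-\sigma_k\big)\le\tfrac1k|\beta-\alpha_k(t)|\qquad\forall\beta\in[1/2,2].$$

Along a subsequence, $\alpha_k\to1$ a.e. and $\sigma_k\to\sigma$. Taking $\beta=1/2$ and $\beta=2$ yields $H(t)=\sigma$ a.e., so that $\sigma=\bar H$. In particular, $\sigma=0$ whenever $(\lambda,p)=0$, and the nontriviality argument still applies. The rest of the proof of Theorem 5.1 is unchanged.
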